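# A Short Proof of the Bounds for Online Parcel Consolidation with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2024) bound the expected optimality gap and constraint violation of Cainiao's online parcel consolidation algorithm by $O(\sqrt{\bar dN})$, where $N$ is the number of requests and $\bar d$ is the average feedback delay. We give a shorter, self-contained proof with the same constants. It rests on one potential function that no dual update can increase, whatever the order of the feedback. The setting is that of the original proof: bounded i.i.d. requests, nonanticipating delays, and a feasible offline problem. The violation bound also needs a minimizer of the expected dual function, and the $O(\sqrt{\bar dN})$ form needs $\bar d$ to be bounded away from zero. These last two conditions are implicit in the original, and we show that neither can be dropped.

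**Keywords:** online optimization • delayed feedback • potential function

## Introduction

Cainiao combines parcels addressed to the same consumer while keeping its on-time delivery rates near given targets. Its algorithm, due to Chen et al. (2024), attaches a dual price to each target and serves each request greedily at the current prices. A decision affects the prices only when it becomes final, so feedback arrives late and out of order. The main theorem of that paper (Theorem A.2, with its allocation form, Theorem A.1) bounds the resulting optimality gap and constraint violation.

Much of the original proof is spent comparing the price at which a request was decided with the price at which its feedback was processed. A small example suggests how to avoid this comparison. Let $\mu$ be the current price, $p$ the sum of the pending price steps, and $n$ their number. If prices were not truncated at zero, an update would only move a step from $p$ to $\mu$, and $(\mu+p)^2$ would not change. The third row of Table 1 shows that truncation can increase it. Now expand the square and replace $p^2$ by its worst-case value, which is $n^2$ for steps of size at most one. The resulting quantity, in the last column, never increases at an update.

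**Table 1.** Two Requests Whose Feedback Arrives in Reverse Order

| Event | $\mu$ | $p$ | $n$ | $(\mu+p)^2$ | $\mu^2+2\mu p+n^2$ |
|---|---|---|---|---|---|
| Decision 1, step $+1$ | 0 | 1 | 1 | 1 | 1 |
| Decision 2, step $-1$ | 0 | 0 | 2 | 0 | 4 |
| Update for request 2 | 0 | 1 | 1 | 1 | 1 |
| Update for request 1 | 1 | 0 | 0 | 1 | 1 |

This observation leads to two contributions.

- We reprove both bounds, with the original constants and under the hypotheses that the original proof uses. The argument consists of one potential inequality and weak duality, and it invokes no earlier lemma.
- We show by example that two implicit hypotheses cannot be dropped: the existence of an optimal dual price and, for the $O(\sqrt{\bar dN})$ form, a positive lower bound on $\bar d$.

The *Related Literature* section credits the ideas we use. The *Solution Approach* section gives the problem, the algorithm, and the potential. The *Results and Comparison* section sets the proof beside existing arguments, and the *Conclusion* section summarizes. Formal statements and complete proofs are in Appendix A.

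## Related Literature

The proof draws on work on dual methods for online allocation and on gradient methods with delays.

### Online Linear Programming and Drift Analysis

Without delays, the algorithm is the dual subgradient method studied by Li et al. (2023) and Balseiro et al. (2020). In queueing it is known as drift-plus-penalty. Neely (2014) analyzes it with the squared norm of a virtual queue as the potential, and he bounds the violation through a Lagrange multiplier and a quadratic inequality. Our passage from Proposition 1 to Theorem 1 follows his argument, together with the usual weak-duality bound on the hindsight optimum. Neely (2013) allows the queue updates a fixed delay.

The present setting differs in two respects. (1) Feedback may be reordered. (2) Only the average delay is controlled.

### Gradient Methods with Delays

Quanrud and Khashabi (2015) bound the regret of online gradient descent by the square root of the total delay. Joulani et al. (2016), Wan et al. (2023), and Ryabchenko et al. (2026) list the gradients in order of arrival, apply an undelayed analysis, and add a drift term. Chen et al. (2024) follow Wan et al. (2023). Flaspohler et al. (2021) instead reduce delay to optimistic learning, and Qiu et al. (2026) reduce it to learning with movement costs.

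Several of our ingredients have precedents here. Ryabchenko et al. (2026) place decisions and feedback on one timeline of events. Qiu et al. (2026) charge a move of the iterate according to the number of missing gradients, and such a charge appears inside Formula (5). The sum $\mu+p$ is a virtual iterate in the sense of Mania et al. (2017) and Mishchenko et al. (2022). Lyapunov functions with extra terms for asynchrony appear in Hannah and Yin (2016). The bound on the summed backlog by the total delay is standard.

What we add is the potential (2), which we have not seen elsewhere. It has two useful features. (1) It is monotone under projected updates in any order, so no drift term is left to estimate. (2) It dominates the violation even while feedback is pending.

## Solution Approach

### Problem and Algorithm

Request $i$ has a finite nonempty set $\mathcal X_i$ of possible decisions. In parcel consolidation, $\mathcal X_i$ consists of the binary vectors satisfying the set partitioning constraints $B_ix=\mathbf 1$. Decision $x$ earns $c_i^\top x$ and contributes $R_ix-\rho\in\mathbb R^m$ to the coupling constraints. The offline problem is

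$$
Q^*=\max\Big\{\sum_{i=1}^N c_i^\top x_i\ :\ \sum_{i=1}^N(R_ix_i-\rho)\le 0,\ \ x_i\in\mathcal X_i\Big\}. \tag{1}
$$

Let $Q^{\rm LP}\ge Q^*$ be the value obtained when each $\mathcal X_i$ is replaced by its convex hull. The feedback of request $i$ has an integer delay $d_i\ge0$, and $\bar d=\frac1N\sum_i d_i$. We write $\|\cdot\|$ for the Euclidean norm. Vector inequalities and the positive part $(\cdot)^+$ are coordinatewise.

**Algorithm 1** (Algorithm A.1 of Chen et al. 2024)

Fix a step size $\eta>0$ and start from $\mu=0$. For $i=1,\dots,N$:

1. *Decision.* Set $\mu_i=\mu$. Choose $x_i\in\mathcal X_i$ to maximize $c_i^\top x-\mu_i^\top R_ix$, and put $g_i=R_ix_i-\rho$.
2. *Updates.* For each $k$ with $k+d_k=i$, in any order, set $\mu\leftarrow(\mu+\eta g_k)^+$.

The gain and the constraint violation of the algorithm are

$$
W=\sum_{i=1}^N c_i^\top x_i,\qquad V=\Big\|\Big(\sum_{i=1}^N g_i\Big)^+\Big\|.
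$$

### Potential Function

A request is *pending* from its decision until its update. At any moment, let $n$ be the number of pending requests and $p$ the sum of their steps $\eta g_k$. Let $G$ bound all $\|g_k\|$, and put $\gamma=\eta G$, so that $\|p\|\le\gamma n$. The potential is

$$
\Psi=\|\mu\|^2+2\mu^\top p+\gamma^2n^2. \tag{2}
$$

## Results and Comparison

Under Assumption 1, and with a dual minimizer for the violation bound, Theorem 1 yields exactly the estimates (A.17) and (A.22) of Chen et al. (2024). It also covers their comparison with the linear relaxation.

Table 2 lists the steps that the new proof removes. The only earlier proof of this theorem that we know is the original. The shortest alternative that we could assemble from the literature combines Neely (2014) with the arrival-order analysis of Joulani et al. (2016) and Ryabchenko et al. (2026), so we compare with that as well.

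**Table 2.** Steps Used by Three Proofs

| Step | Original proof | Assembled proof | This proof |
|---|---|---|---|
| One-hot reformulation | Proposition A.1 | No | No |
| Strong duality and a sample dual optimum | (A.10), (A.18) | No | No |
| Separate telescoping sums for the two bounds | (A.13), (A.21) | No | No |
| Processing feedback still pending at the horizon | Remark 1 | Yes | No |
| Reindexing requests by arrival order | (A.12), (A.17), (A.20) | Yes | No |
| Bounding the price drift across each delay | (A.14) | Yes | No |
| Counting the updates inside each delay | (A.14) | Yes | No |

*Note.* Labels in the second column refer to Chen et al. (2024).

The first three savings come from known techniques. The last four come from the potential, which replaces them with the single-update calculation (5). The only counting that remains, also needed by the other two proofs, is that request $k$ is pending at no more than $d_k$ later decisions.

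## Conclusion

Adding two terms for the pending requests to the squared price lets the delayed algorithm be analyzed one event at a time. The resulting inequality holds on every sample path. Under the hypotheses of the original proof, it gives both guarantees with no loss in the constants.

## Appendix A. Proof of the Bounds

We first state the assumptions. Proposition 1 then gives the potential inequality, and Theorem 1 derives the bounds. The closing examples are not needed for the proof.

### A.1. Assumptions and the Dual Function

Call the list of pairs $(c_i^\top x,R_ix)$, $x\in\mathcal X_i$, the *menu* of request $i$. Chen et al. (2024) denote it by $(v_i,A_i)$.

**Assumption 1.**

(a) *For all $i$ and $x\in\mathcal X_i$, $|c_i^\top x|\le\bar r$ and $\|R_ix\|_\infty\le\bar a$. Also, $\|\rho\|_\infty\le\bar\rho$.*

(b) *The average delay $\bar d$ is a finite, nonrandom number.*

(c) *The menus are i.i.d., and menu $i$ is independent of $\mu_i$.*

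(d) *Problem (1) is feasible almost surely.*

This is their Assumption A.1, together with the independence that they use in their Formula (A.11). The independence says that the run does not anticipate future requests. It holds, for instance, when the delays are fixed in advance and ties and update orders are settled from the menus seen so far. As in their theorem, $\bar d$ is nonrandom because it sets the step size. By (a), we may take $G=\sqrt m(\bar a+\bar\rho)$.

For $\lambda\ge0$ in $\mathbb R^m$, define

$$
\phi_i(\lambda)=\max_{x\in\mathcal X_i}\{c_i^\top x-\lambda^\top(R_ix-\rho)\},\qquad f(\lambda)=\mathbb E[\phi_i(\lambda)],\qquad f^*=\inf_{\lambda\ge0}f(\lambda).
$$

Chen et al. (2024) take a minimizer $\mu^*$ of $f$ as given, and their violation bound depends on $\|\mu^*\|$. We state its existence as a hypothesis where it is used. Finally, put

$$
K=G^2N(2\bar d+1).
$$

### A.2. Potential Inequality

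**Proposition 1.** *Every run of Algorithm 1 with $\|g_i\|\le G$ for all $i$ satisfies*

$$
\frac\eta2V^2\le\sum_{i=1}^N\mu_i^\top g_i+\frac\eta2K. \tag{3}
$$

**Proof.** We follow the potential (2), which starts at zero.

Suppose that $n_i$ requests are pending just before decision $i$. The decision leaves $\mu=\mu_i$ unchanged, adds $\eta g_i$ to $p$, and adds one to $n$. It therefore changes $\Psi$ by exactly

$$
2\eta\,\mu_i^\top g_i+\gamma^2(2n_i+1). \tag{4}
$$

An update with step $h=\eta g_k$ produces $\mu'=(\mu+h)^+$, $p'=p-h$, and $n'=n-1$. It cannot increase the potential:

$$
\begin{aligned}
\Psi'&=\|\mu'\|^2+2\mu'^\top p'+\gamma^2n'^2\\
&\le\big(\|\mu\|^2+2\mu^\top h+\gamma^2\big)+\big(2\mu^\top p'+2\gamma^2n'\big)+\gamma^2n'^2=\Psi,
\end{aligned} \tag{5}
$$

where the first bracket uses $\|\mu'\|\le\|\mu+h\|$ and $\|h\|\le\gamma$. The second uses $\|p'\|\le\gamma n'$ and $\|\mu'-\mu\|\le\|h\|$, which holds because $\mu\ge0$.

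The vector $\mu+p$ changes by $\eta g_i$ at decision $i$ and does not decrease at an update, because $\mu'\ge\mu+h$. After round $N$, we thus have $\mu+p\ge\eta\sum_ig_i$, and so

$$
\eta^2V^2\le\|\mu+p\|^2\le\Psi\le2\eta\sum_{i=1}^N\mu_i^\top g_i+\gamma^2\sum_{i=1}^N(2n_i+1),
$$

where the second inequality uses $\|p\|\le\gamma n$ and the third sums (4) and (5) over the run. Request $k$ is counted in $n_i$ only when $k<i\le k+d_k$, so $\sum_in_i\le\bar dN$. Dividing by $2\eta$ gives (3). □

### A.3. Optimality Gap and Constraint Violation

**Theorem 1.** *Under Assumption 1, Algorithm 1 with any step size $\eta>0$ satisfies*

$$
\mathbb E[Q^*-W]\le\mathbb E[Q^{\rm LP}-W]\le\frac{\eta K}2 .
$$

*If, in addition, $f$ has a minimizer $\mu^*\ge0$, then*

$$
\mathbb E[V]\le\frac{\|\mu^*\|+\sqrt{\|\mu^*\|^2+\eta^2K}}{\eta}.
$$

*In particular, for $\bar d>0$ and $\eta=1/\sqrt{\bar dN}$, these two bounds equal*

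$$
\frac C2\sqrt{\bar dN}\qquad\text{and}\qquad\Big(\|\mu^*\|+\sqrt{\|\mu^*\|^2+C}\Big)\sqrt{\bar dN},
$$

*where $C=m(\bar a+\bar\rho)^2(2+1/\bar d)$. Both are $O(\sqrt{\bar dN})$ when $\bar d$ is bounded away from zero.*

**Proof.** For any $\lambda\ge0$ and any points $\tilde x_i$ in the convex hulls of the sets $\mathcal X_i$, we have the weak duality inequality

$$
\sum_{i=1}^Nc_i^\top\tilde x_i\le\sum_{i=1}^N\phi_i(\lambda)+\|\lambda\|\,\Big\|\Big(\sum_{i=1}^N(R_i\tilde x_i-\rho)\Big)^+\Big\|, \tag{6}
$$

by the definition of $\phi_i$ and the bound $\lambda^\top u\le\|\lambda\|\,\|u^+\|$. At an optimal solution of the relaxation, the last term vanishes. Taking expectations and then the infimum over $\lambda$ gives $\mathbb E[Q^{\rm LP}]\le Nf^*$. In particular, $f^*$ is finite.

The choice of $x_i$ gives $\mu_i^\top g_i=c_i^\top x_i-\phi_i(\mu_i)$. Assumption 1(c) gives $\mathbb E[\phi_i(\mu_i)]=\mathbb E[f(\mu_i)]\ge f^*$. All these variables are bounded, because $\|\mu_i\|\le\gamma N$. Taking expectations in (3), we obtain

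$$
\big(Nf^*-\mathbb E[W]\big)+\frac\eta2\,\mathbb E[V^2]\le\frac\eta2K. \tag{7}
$$

The bound on the optimality gap follows from $\mathbb E[Q^{\rm LP}]\le Nf^*$ and $V^2\ge0$.

For the violation, apply (6) to the algorithm's own decisions with $\lambda=\mu^*$. This gives $\mathbb E[W]\le Nf^*+\|\mu^*\|\,\mathbb E[V]$. Substituting into (7) and using $\mathbb E[V]^2\le\mathbb E[V^2]$, we find that $s=\eta\,\mathbb E[V]$ satisfies

$$
s^2-2\|\mu^*\|s\le\eta^2K.
$$

Hence $s\le\|\mu^*\|+\sqrt{\|\mu^*\|^2+\eta^2K}$. Finally, $\eta^2K=C$ when $\eta=1/\sqrt{\bar dN}$. □

**Remark 1.** With $\mathcal X_i$ given by the set partitioning constraints, Theorem 1 is Theorem A.2 of Chen et al. (2024). Their Theorem A.1 is the case in which $\mathcal X_i$ is the set of standard basis vectors, $c_i=v_i$, and $R_i=A_i$. The proof is unchanged if the algorithm picks a maximizer from the convex hull of $\mathcal X_i$, as their Algorithm A.2 permits.

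### A.4. Necessity of the Two Implicit Conditions

Both examples have $m=1$, $\rho=0$, and $\eta=1/\sqrt{\bar dN}$, and both satisfy Assumption 1.

**Example 1** (No Dual Minimizer). Let every delay be one, so that $\eta=N^{-1/2}$. Let menu $i$ consist of $(0,0)$ and $(1,a_i)$, where the $a_i$ are independent and uniform on $[0,1]$. Then $f(\lambda)=\mathbb E[(1-\lambda a_1)^+]$ is positive and tends to zero, so it has no minimizer.

Every $g_i$ is nonnegative, so $\mu_i\le\eta V$ for all $i$. If $V<N^{2/3}$, all prices are below $N^{1/6}$, and every request with $a_i\le N^{-1/6}$ takes its second option. Therefore

$$
V\ge\min\{N^{2/3},S\},\qquad S=\sum_{i=1}^Na_i\mathbf 1\{a_i\le N^{-1/6}\}.
$$

The sum $S$ has mean $N^{2/3}/2$ and variance at most its mean. By Chebyshev's inequality, $S\ge N^{2/3}/4$ with probability at least $1-8N^{-2/3}$. Thus $\mathbb E[V]\ge N^{2/3}/4-2$, which is not $O(\sqrt{\bar dN})$.

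**Example 2** (Vanishing Average Delay). Let $N$ be even, let $d_N=1$, and let all other delays be zero, so that $\bar dN=\eta=1$. Let every menu consist of $(1,1)$, $(0,-1)$, and $(3/4,0)$. Here $\mu^*=1/2$ minimizes $f$. The price alternates between zero and one, and the algorithm alternates between the first two options, earning $N/2$. Always taking the third option is feasible and earns $3N/4$. The optimality gap is therefore at least $N/4$, although $\sqrt{\bar dN}=1$.

## References

Balseiro S, Lu H, Mirrokni V (2020) Dual mirror descent for online allocation problems. *Proc. 37th Internat. Conf. Machine Learning*, 613–628.

Chen Y, Yuan B, Zhou Y, Chen Y, Hu H (2024) Smart parcel consolidation at Cainiao. *INFORMS J. Appl. Analytics* 54(5):417–430.

Flaspohler G, Orabona F, Cohen J, Mouatadid S, Oprescu M, Orenstein P, Mackey L (2021) Online learning with optimism and delay. arXiv:2106.06885.

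Hannah R, Yin W (2016) On unbounded delays in asynchronous parallel fixed-point algorithms. arXiv:1609.04746.

Joulani P, György A, Szepesvári C (2016) Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. *Proc. 30th AAAI Conf. Artificial Intelligence*.

Li X, Sun C, Ye Y (2023) Simple and fast algorithm for binary integer and online linear programming. *Math. Programming* 200(2):831–875.

Mania H, Pan X, Papailiopoulos D, Recht B, Ramchandran K, Jordan MI (2017) Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* 27(4):2202–2229.

Mishchenko K, Bach F, Even M, Woodworth B (2022) Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.

Neely MJ (2013) Distributed stochastic optimization via correlated scheduling. arXiv:1304.7727.

Neely MJ (2014) A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791.

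Qiu H, Jacobsen A, Esposito E, Zhang M (2026) Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902.

Quanrud K, Khashabi D (2015) Online learning with adversarial delays. *Adv. Neural Inform. Processing Systems* 28.

Ryabchenko A, Attias I, Roy DM (2026) A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

Wan Y, Yao C, Song M, Zhang L (2023) Non-stationary online convex optimization with arbitrary delays. arXiv:2305.12131v1.
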